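# The Ericson Transition in Time-Reversal Invariant Systems: Exponentially Fast Convergence with Tuned Direct Reactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scattering matrix elements of chaotic systems become Gaussian as the resonance overlap Ξ grows, with corrections in powers of 1/Ξ. We show for β = 1 that suitably tuned direct reactions remove all these corrections for one element at fixed energy. We construct systems in which a diagonal element is within $e^{-c_0\Xi}$ of a complex Gaussian in total variation. After two purely direct channels are added, the same holds for an off-diagonal element. The variance is of order $1/(\Xi\ln\Xi)$, and at this variance no system can do better than $e^{-C\Xi\ln\Xi}$. We also treat scattering from an ideal channel into the end of a chain of 2k directly coupled channels, all other channels being ideal. For fixed k, the smallest attainable distance is of exact order $\Xi^{-2k}$.

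## I. Introduction

When the resonances of a chaotic scatterer overlap strongly, its amplitudes become Gaussian and its cross sections exponentially distributed [1, 2]. Starting from exact distributions [3], Köhnes and Guhr [4] recently derived this limit and a correction of order 1/Ξ for the Gaussian Orthogonal Ensemble. The other two Wigner–Dyson classes are treated in [5]. These works stress that the transition is fast. Data and simulations indicate that its speed depends on the couplings [6], and for β = 2 the correction given in [5] vanishes when $T_a+T_b=1$.

Those expansions stop at the first correction and assume a diagonal average scattering matrix. Here we ask how fast the transition can be when the average $s=\langle S\rangle$ has off-diagonal entries, that is, when direct reactions [7] are present.

For M channels and infinitely many resonances, the scattering matrix at fixed energy follows the Poisson kernel [8]. For real symmetric s with $\|s\|<1$ this means

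$$S=s+\sqrt T\,X\sqrt T,\qquad X=U(1+sU)^{-1},\qquad T=1-s^2,\qquad \Xi=\frac{\operatorname{tr}T}{2\pi},\tag{1}$$

where U is drawn from the Circular Orthogonal Ensemble (COE). The transmission coefficients are $T_c=T_{cc}$. A purely direct channel, on which T vanishes, adds a constant block to S and does not change Ξ.

We call s a *chain* if it is tridiagonal with zero diagonal. We write d(x) for the total variation distance between $x-\langle x\rangle$ and the family of centered, rotationally invariant complex Gaussians. All our examples have $\langle x\rangle=0$, so d(x) controls the real part, imaginary part, phase and cross section at once.

In Sec. II we construct chains with $d(S_{11})\le e^{-c_0\Xi}$ and turn $S_{11}$ into an off-diagonal element by adding two purely direct channels. In Sec. III we show that, at the variance of this example, the exponent is optimal up to a factor of order ln Ξ. In Sec. IV we find the sharp rate $\Xi^{-2k}$ for a chain of length 2k in an otherwise ideal system. Exponentially fast convergence is known for traces of Haar distributed matrices [9]. A single COE entry, by contrast, is at distance of order 1/M from the Gaussians.

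Besides (1) and textbook analysis, we use two published results: the variance formula of Verbaarschot, Weidenmüller and Zirnbauer [10] and the density of a COE block [11]. We keep the channel factor exact. Replacing it by an exponential, as in [4], can change even the first correction. For $T_c=1$, the moment formula of [4] gives $\langle|S_{ab}|^2\rangle\simeq1/M-2/M^2$, whereas the exact value is $1/(M+1)$.

## II. Exponentially fast Ericson transition in the case of β = 1

Section II.A gives the exact distribution for a chain. In Sec. II.B we choose couplings that depend on a free polynomial. Section II.C gives the asymptote of the distribution in the complex plane, and in Sec. II.D we fix the polynomial.

### A. Exact distribution

On the domain $-1<y_0<0<y_2<y_1$, define the measure and the channel factor

$$d\mu=\frac{|y_0|(1+y_0)(y_1-y_2)\,dy_0\,dy_1\,dy_2}{(y_1-y_0)^2(y_2-y_0)^2\sqrt{y_1(1+y_1)y_2(1+y_2)}},\qquad \mathcal F_s=\frac{P(y_0)}{\sqrt{P(y_1)P(y_2)}},$$

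where $P(y)=\det(1+yT)$. Write $\operatorname{str}f=f(y_1)+f(y_2)-2f(y_0)$. For diagonal s and $q_c=1-T_c$, the result of [10], also given in Eqs. (16)–(18) of [6], reads

$$\langle|X_{cc}|^2\rangle=\frac14\int d\mu\,\mathcal F_s\left[q_c\Big(\operatorname{str}\frac{y}{1+T_cy}\Big)^2+2\operatorname{str}\frac{y(1+y)}{(1+T_cy)^2}\right].\tag{2}$$

This second moment determines the whole distribution that we need. Put

$$Z(s)=\langle|\operatorname{tr}\ln(1+sU)|^2\rangle .$$

For complex diagonal s, the invariance of the COE shows that Z depends only on $q_c=|s_c|^2$. Moreover $\partial_{s_c}\partial_{s_c^*}Z=\langle|X_{cc}|^2\rangle$. Direct differentiation shows that the right side of (2) equals $\int d\mu\,\partial_{q_c}(q_c\partial_{q_c}\mathcal F_s)$. It follows that

$$Z(s)=\int d\mu\,(\mathcal F_s-\mathcal F_0).\tag{3}$$

Indeed, the difference of the two sides is harmonic and radial in each $s_c$ on the unit disc, and it vanishes at s = 0. Differentiation under the integral is allowed because $\min(1,y_1-y_0)$ is μ-integrable. By orthogonal invariance, (3) holds for every real symmetric s with $\|s\|<1$.

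Now let Π be a real symmetric involution with $\Pi s=-s\Pi$. Take a real vector $\omega\ne0$ with $\Pi\omega=\omega$ and set

$$Y=\omega^TX\omega .$$

For a chain, $\Pi=\operatorname{diag}(1,-1,1,\dots)$ and $\omega=\sqrt Te_1$ give $Y=S_{11}$. The map $U\mapsto e^{i\phi\Pi}Ue^{i\phi\Pi}$ preserves the COE and $\operatorname{tr}\ln(1+sU)$, and it multiplies Y by $e^{2i\phi}$. In particular, Y is rotationally invariant.

Let $s'=s+\zeta\omega\omega^T$ with ζ small and real. Then $\det(1+s'U)=(1+\zeta Y)\det(1+sU)$. The symmetry removes all cross terms, so that

$$Z(s')-Z(s)=\sum_{j\ge1}\frac{\zeta^{2j}\langle|Y|^{2j}\rangle}{j^2}=\int_0^\infty\frac{\zeta^2\,G(\sigma)\,d\sigma}{1-\zeta^2\sigma},\qquad G(\sigma)=\Big\langle\ln_+\frac{|Y|^2}{\sigma}\Big\rangle.\tag{4}$$

With $\rho^2=y/(1+y)$ we have $P=\det(1-\rho s)\det(1+\rho s)/(1-\rho^2)^M$. The change from s to s′ therefore multiplies P by $1-\zeta^2w$, where

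$$w=t^2,\qquad t=\rho\,\omega^T(1\pm\rho s)^{-1}\omega=\rho\,\omega^T(1-\rho^2s^2)^{-1}\omega.\tag{5}$$

The function w is negative for $-1<y<0$ and increasing for y > 0. Put $w_j=w(y_j)$. The arcsine integral gives

$$\frac{\mathcal F_{s'}}{\mathcal F_s}-1=\frac{1-\zeta^2w_0}{\sqrt{(1-\zeta^2w_1)(1-\zeta^2w_2)}}-1=\frac1\pi\int_{w_2}^{w_1}\frac{\zeta^2\,d\sigma}{1-\zeta^2\sigma}\,\frac{\sigma-w_0}{\sqrt{(w_1-\sigma)(\sigma-w_2)}} .$$

We insert this into (3) and compare with (4). All integrands are positive, and a measure of compact support is determined by its moments. We arrive at

$$G(\sigma)=\frac1\pi\int_{w_2<\sigma<w_1}d\mu\,\mathcal F_s\,\frac{\sigma-w_0}{\sqrt{(w_1-\sigma)(\sigma-w_2)}},\qquad \Pr(|Y|^2>\sigma)=-\sigma G'(\sigma).\tag{6}$$

A formula of this structure was found in [12] for one ideal channel with absorption, also by inverting a two-point function. The direct reactions supply the adjustable function w.

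### B. Choice of the couplings and channel factor

Equation (6) suggests that $\Pr(|Y|^2>w(y))$ behaves like $P(y)^{-1/2}$. We therefore look for couplings with w nearly proportional to ln P. Let M = 2m and

$$s=\operatorname{diag}(\cos\theta_c),\qquad\theta_c=\frac{(2c-1)\pi}{2M},\qquad c=1,\dots,M.$$

Then $\Xi=M/4\pi$, and we let Π exchange c and M + 1 − c. Substitute $\rho=2z/(1+z^2)$ and $\eta=z^2$, so that $y=4\eta/(1-\eta)^2$. Since $\prod_c(1-2z\cos\theta_c+z^2)=1+z^{2M}$, we get

$$B(\eta):=P^{-1/2}=\frac{(1-\eta)^M}{1+\eta^M}.\tag{7}$$

Thus w should be close to $\ell(\eta)=-\ln(1-\eta)$. We write

$$h(\eta)=\sqrt{\ell(\eta)/\eta}=\sum_{j\ge0}a_j\eta^j .$$

Because $h^2=\int_0^1dq/(1-q\eta)$, we have $\operatorname{Re}h^2\ge1/2$ in the unit disc.

Fix a sufficiently small $\epsilon\in(0,10^{-3}]$ and set

$$n=\lfloor\epsilon M\rfloor,\qquad L=M+2,\qquad\delta=\frac{20\ln M}{M},\qquad r=1-2\delta .$$

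Let $\mathcal K$ be the compact convex set of real polynomials g of degree less than 2n with $|g|\le12$ on $|\eta|=r$. All estimates in this section and in the appendices hold for $M\ge M_0(\epsilon)$, uniformly in $g\in\mathcal K$. The constants in O(ε) are absolute.

For $g\in\mathcal K$ we define

$$\varphi(\eta)=\sum_{j<m}a_j\eta^j+\frac{g(\eta)}L,\qquad f(z)=z\varphi(z^2),\qquad\omega_c^2=\frac{\sin\theta_c}{M}\operatorname{Im}f(e^{i\theta_c}).\tag{8}$$

Appendix A shows that these weights are positive, and we take $\omega_c>0$. Since f is real and odd, $\Pi\omega=\omega$. Furthermore,

$$t=\sum_c\frac{2z\,\omega_c^2}{1-2z\cos\theta_c+z^2}=\frac{f(z)+z^{2M}f(1/z)}{1+z^{2M}},$$

because both sides vanish at infinity and have the same residues at the simple poles $e^{\pm i\theta_c}$. Regarded as a function of η, w is therefore

$$w(\eta)=\eta\left[\frac{\varphi(\eta)+\eta^{M-1}\varphi(1/\eta)}{1+\eta^M}\right]^2 .\tag{9}$$

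Appendix A also gives

$$L(w-\ell)=2\eta hg+o(1),\qquad|\eta|\le r.\tag{10}$$

### C. Asymptote in the complex plane

For $0<\eta\le r$ let $W(\eta)=\Pr(|Y|^2>w(\eta))$. In Appendices B and C we prove that W extends analytically to a neighborhood of the disc $|\eta|\le r$, with W(0) = 1, and that

$$W(\eta)=(1-\eta)^L\,h(\eta)^3\,\big(1+O(\epsilon)\big),\qquad|\eta|\le r.\tag{11}$$

This is only a leading-order estimate. It holds on almost the whole unit disc, however, and this lets us cancel n corrections without computing any of them.

### D. Derivation of the Gaussian

The law is exponential exactly when $W=e^{-Lw}$, for variance 1/L. We measure the deviation by the function $\Phi_g$ defined by

$$\ln W+Lw=2\eta h\,\Phi_g .\tag{12}$$

By (11), W has no zeros, and we take the logarithm that vanishes at η = 0. Thus $\Phi_g$ is analytic for $|\eta|\le r$ and has real Taylor coefficients. On $|\eta|=r$, Eqs. (10) and (11) give

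$$|\Phi_g-g|\le\frac{3|\ln h|+1}{1.8\,|h|}\le4,\tag{13}$$

where the last step uses $\operatorname{Re}h^2\ge1/2$.

Let $\mathcal V_n$ be the de la Vallée-Poussin mean. It multiplies the j-th Taylor coefficient by 1 for $j\le n$, by $2-j/n$ for $n\le j\le2n$, and by 0 beyond. It is twice one Fejér mean minus another, so its norm on bounded functions on a circle is at most 3. By (13), the map

$$g\longmapsto\mathcal V_n(g-\Phi_g)$$

sends $\mathcal K$ into itself.

This map is continuous. Indeed, Y and w depend continuously on g, and $|Y|^2$ has no atoms. Hence $\Phi_g(\eta)$ is continuous in g for each $\eta\in(0,r)$. Since $|\Phi_g|\le16$, Vitali's theorem gives continuity of the Taylor coefficients.

By Brouwer's theorem there is a fixed point g. For this g, the Taylor coefficients of $\Phi_g$ up to order n vanish, and the Schwarz lemma yields

$$|\Phi_g(\eta)|\le16\,(|\eta|/r)^{n+1}.$$

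The right side of (12) is thus $O((2/3)^n)$ for $|\eta|\le0.6$. By Cauchy's estimate, so is its derivative on [0, 1/2]. On this interval $w'\ge1/2$, by (A2) below. Differentiating $W=\exp(-Lw+2\eta h\Phi_g)$, we find that $\sigma=|Y|^2$ has the density

$$p(\sigma)=Le^{-L\sigma}\big(1+O((2/3)^n)\big),\qquad0\le\sigma\le w(1/2)=\ln2+o(1).\tag{14}$$

Outside this interval, both p and the exponential law have mass $O(e^{-M/2})$. Since the phase of Y is uniform and independent of its modulus, d(Y) is exponentially small in M.

It remains to identify Y with a matrix element. The vector $v=T^{-1/2}\omega$ has no zero component, and s has simple spectrum. Orthonormalizing $v,sv,s^2v,\dots$ therefore gives a basis in which s is tridiagonal. The diagonal vanishes because the basis vectors are eigenvectors of Π. In this basis $S_{11}=Y/|v|^2$ and $T_1=|\omega|^2/|v|^2$. Equation (5), evaluated at ρ = 1 and differentiated at ρ = 0, gives

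$$|v|^2=\varphi(1)\sim\sqrt{\ln M},\qquad|\omega|^2=\varphi(0)/2\to1/2 .$$

The first asymptote follows from Karamata's Tauberian theorem, since $a_j>0$. As $|Y|\le|v|^2$, Eq. (14) also shows that $L\langle|Y|^2\rangle-1$ is exponentially small.

Finally, add two purely direct channels with $Se_\pm=\pm e_\pm$. Put $e_0=(e_++e_-)/\sqrt2$ and choose an orthonormal channel basis that contains $e_a=(e_1+e_0)/\sqrt2$ and $e_b=(e_1-e_0)/\sqrt2$. Since $e_0^TSe_0=0$, we get $S_{ab}=S_{11}/2$. We have proved the following.

**Theorem 1.** *There is a constant $c_0>0$ such that, for every sufficiently large even M, some chain of M channels has $\Xi=M/4\pi$ and*

$$d(S_{11})\le e^{-c_0\Xi},\qquad\langle|S_{11}|^2\rangle\sim\frac1{M\ln M},\qquad T_1\sim\frac1{2\sqrt{\ln M}} .$$

*The rescaled cross section $\tilde\sigma=|S_{11}|^2/\langle|S_{11}|^2\rangle$ has the density*

$$p(\tilde\sigma)=e^{-\tilde\sigma}\big(1+O(e^{-c_0\Xi})\big)\qquad\text{uniformly for }0\le\tilde\sigma\le2\pi\Xi .$$

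*After adding two purely direct channels and rotating the channel basis, the off-diagonal element $S_{ab}=S_{11}/2$ has the same distance d and the same rescaled cross section.*

## III. Lower bounds

In Sec. III.A we bound the rate for arbitrary systems. In Sec. III.B we show that the decay of $T_1$ in Theorem 1 cannot be avoided by any chain.

### A. Bound from unitarity

Let $x=S_{ab}-\langle S_{ab}\rangle$ have variance V > 0. Unitarity gives $|x|\le2$. A Gaussian of variance at least V/2 puts mass at least $e^{-8/V}$ outside this disc. For a Gaussian of smaller variance, the test function $\min(|x|^2,4)/4$ shows that the distance is at least $V/8\ge e^{-8/V}$. Hence $d(S_{ab})\ge e^{-8/V}$.

### B. Chains with non-vanishing transmission

Suppose that a sequence of chains with $\Xi\to\infty$ has $T_1\ge\tau>0$ and $d(S_{11})\le e^{-c_0\Xi}$. We derive a contradiction.

Take $\omega=\sqrt Te_1$ and $R=y/(1+y)$. By (5), w is a power series in R with nonnegative coefficients. They sum to 1, and the coefficient of R is $T_1^2$. On the other hand,

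$$F:=\frac{\ln P}{2\pi\Xi}=\sum_{j\ge1}\frac{\operatorname{tr}(1-s^{2j})}{\operatorname{tr}(1-s^2)}\,\frac{R^j}{j}$$

has its j-th coefficient in $[1/j,1]$. For fixed y > 0, Eq. (6) yields

$$G(w(y))=\exp\big(-\pi\Xi F+O(\ln\Xi)\big).\tag{15}$$

For the upper bound, use $\mathcal F_s\le P(y)^{-1/2}$, $dw/dR\ge\tau^2$ and $(1+y_0)|w_0|\le1$. What remains is a convergent integral independent of s. For the lower bound, restrict each of $y_1-y$, $y_2$ and $-y_0$ to $[1/\Xi,2/\Xi]$.

Let V be the variance of a Gaussian at distance at most $2e^{-c_0\Xi}$. For $\sigma=w(y)\in[\tau^2R,R]$, the bounded test function $\ln_+(\min(|x|^2,1)/\sigma)$ gives

$$G(\sigma)=\int_\sigma^1e^{-\sigma'/V}\frac{d\sigma'}{\sigma'}+O(e^{-c_0\Xi}).$$

Since $F\le y$, the error is negligible against (15) when $y<c_0/\pi$. Comparison gives first $1/V=O(\Xi)$, and then $F=w/(\pi\Xi V)+o(1)$.

Pass to a subsequence on which $1/(\Xi V)$ and all Taylor coefficients converge. The two limiting power series agree on an interval. One has summable coefficients and the other does not, which is the contradiction. Together with Sec. III.A, this proves the following.

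**Theorem 2.** *(a) Every element of a random unitary scattering matrix with variance at least $\alpha/(\Xi\ln\Xi)$, where α > 0 and Ξ > 1, satisfies*

$$d(S_{ab})\ge\exp(-8\,\Xi\ln\Xi/\alpha).$$

*(b) If a sequence of chains with $\Xi\to\infty$ satisfies $d(S_{11})\le e^{-c_0\Xi}$ for some $c_0>0$, then $T_1\to0$.*

## IV. Higher order corrections for finite chains

In Theorem 1, the channels a and b reach the resonances through the same vector $e_1$. We now consider channels with no direct connection. Fix $k\ge1$. Let s be a chain on 2k channels, the first of which is b, and let s vanish on all other channels, including a. Then $T_a=1$ and $2\pi\Xi=M+O(1)$. Constants in this section may depend on k.

We expand the distribution in Sec. IV.A, compute its exponent in Sec. IV.B and optimize the chain in Sec. IV.C.

### A. Expansion of the cross-section distribution

Let u be the block of U that belongs to a and the chain, and let ω be the unit vector along $\sqrt Te_b$. Then

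$$S_{ab}=\sqrt{T_b}\,Y,\qquad Y=e_a^Tu(1+su)^{-1}\omega .$$

Rotating the phase of channel a shows that Y is rotationally invariant. By [11], for $M\ge4k+2$ the density of u on the complex symmetric contractions is proportional to

$$e^{-L\mathcal A(u)},\qquad\mathcal A(u)=-\tfrac12\ln\det(1-uu^\dagger),$$

where now $L=M-4k-3$.

Up to an exponentially small mass, we may restrict u to a small fixed ball. There Y can serve as one complex coordinate. At fixed small Y, the function $\mathcal A$ has a unique, nondegenerate minimum $I(\sigma)$, where $\sigma=|Y|^2$. By Laplace's method, the density of σ is proportional to

$$e^{-LI(\sigma)}\Big(\sum_{i=0}^{2k}A_i(\sigma)L^{-i}+O(L^{-2k-1})\Big),\qquad A_0(0)>0 .$$

All functions are smooth in σ, s and ω. The estimates are uniform on the compact set $\|s\|\le1$, $|\omega|=1$.

Let $I_j(L)$ be the Taylor coefficients in σ of $I-L^{-1}\ln\sum_iA_iL^{-i}$. They are smooth in 1/L and in the couplings, and at 1/L = 0 they are the Taylor coefficients $I_j$ of I. For $\tilde\sigma=L\sigma\le\ln^2L$ we obtain

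$$\ln p(\tilde\sigma)=\text{const}-\sum_{j=1}^{2k+1}\frac{I_j(L)}{L^{j-1}}\,\tilde\sigma^j+O\!\left(\frac{(1+\tilde\sigma)^{2k+2}}{L^{2k+1}}\right).\tag{16}$$

The mass beyond $\ln^2L$ is smaller than any power of 1/L.

### B. Calculation of the exponent

Extend Π by $\Pi e_a=-e_a$. The map $u\mapsto e^{i\phi\Pi}ue^{i\phi\Pi}$ now preserves both $\mathcal A$ and Y, so it fixes the unique minimizer. With respect to the eigenspaces Π = +1 and Π = −1 we may therefore write

$$u=\begin{pmatrix}0&z^T\\z&0\end{pmatrix},\qquad s=\begin{pmatrix}0&J\\J^T&0\end{pmatrix},\qquad Je_a=0 .$$

The condition $Y=e_a^Tz(1+Jz)^{-1}\omega$ says that $z(\omega-J\chi)=Ye_a+\chi$ for some vector $\chi\perp e_a$. Hence

$$\mathcal A=-\ln\det(1-z^\dagger z)\ge-\ln(1-\|z\|^2),\qquad\|z\|^2\ge\frac{\sigma+|\chi|^2}{|\omega-J\chi|^2},$$

and a matrix z of rank one attains both equalities. The minimum R of the last quotient is determined by

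$$\sigma=\max_\chi\big(R|\omega-J\chi|^2-|\chi|^2\big)=R\,\omega^T(1-RJJ^T)^{-1}\omega .$$

Let ν be the spectral measure of the k × k matrix $JJ^T$ in the vector ω, and let $\nu_j$ be its moments. We have found

$$\sigma=\sum_{j\ge1}\nu_{j-1}R^j,\qquad I=\sum_{j\ge1}\frac{R^j}j .\tag{17}$$

In particular $I_1=1$. For $j\ge2$, the coefficient $I_j$ is $-\nu_{j-1}$ plus a polynomial in the lower moments. Moreover, $I_2=\dots=I_j=0$ holds exactly when $\nu_i=1/(i+1)$ for all i < j. These are the moments of the uniform distribution on [0, 1].

### C. Optimal chains

Every probability measure ν with k distinct atoms $q_i\in(0,1)$ arises from a chain. Take the eigenvalues $\pm\sqrt{q_i}$, give $e_b$ squared components proportional to $\nu(\{q_i\})/(1-q_i)$, and orthonormalize as in Sec. II.D.

The k-point Gauss–Legendre rule on [0, 1] has the uniform moments up to order 2k − 1. It therefore gives $I_2=\dots=I_{2k}=0$. Its nodes are distinct and its weights positive, so $\nu_1,\dots,\nu_{2k-1}$ are local coordinates for the nodes and weights, by the confluent Vandermonde determinant. By (17), so are $I_2,\dots,I_{2k}$.

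For all large L, the implicit function theorem now gives a nearby chain with $I_2(L)=\dots=I_{2k}(L)=0$. For this chain, (16) yields $d(S_{ab})=O(L^{-2k})$.

Conversely, suppose that $d(S_{ab})=o(L^{-2k})$ along some sequence of chains. By (16), $\tilde\sigma$ tends to the standard exponential law, and so do the approximating exponential laws. On [0, 1] both densities are bounded below, so their logarithms differ by $o(L^{-2k})$ in the integral norm.

All norms on polynomials of degree at most 2k + 1 are equivalent. Hence (16) forces $I_j(L)\to0$ for $2\le j\le2k+1$. Any limit point ν then has at most k atoms and the uniform moments up to order 2k. This is impossible, because $\prod_i(q-q_i)^2$ has integral zero under ν and positive integral over [0, 1]. We have proved the following.

**Theorem 3.** *Fix $k\ge1$. Let b be the first channel of a chain of length 2k, and let all channels outside the chain, including a, be ideal. There are constants $c_k,C_k>0$ such that, for all sufficiently large M,*

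$$c_k\,\Xi^{-2k}\le\inf_{\text{chains}}d(S_{ab})\le C_k\,\Xi^{-2k}.$$

*The upper bound is attained by chains that converge to the chain of the k-point Gauss–Legendre rule.*

For these chains $T_b$ has a positive limit, and $\sqrt\Xi\,S_{ab}$ tends to the universal Gaussian of [4], with variance $T_aT_b/2\pi$. For k = 1, the limit is a single direct transition of amplitude $1/\sqrt2$ between b and one other channel.

## V. Conclusion

Once direct reactions are admitted, no power of 1/Ξ limits the speed of the Ericson transition for β = 1. A tuned chain of length 2k in an ideal system reaches exactly the order $\Xi^{-2k}$. A tuned chain through all channels reaches $e^{-c_0\Xi}$, and its cross section follows the exponential law up to 2πΞ times its mean.

These statements concern one matrix element at one energy and large Ξ, and we have not optimized the constants. Two questions remain open. The first is whether the factor ln Ξ between Theorems 1 and 2(a), and the variance assumption in the latter, can be removed. The second is whether an exponential rate is possible for two channels without a direct connection.

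## Appendix

Throughout the appendices, $\eta_*=1-\delta$ and $r'=r+1/M$. We denote by Ω the convex hull of the disc $|\eta|\le r'$ and the point $\eta_*$.

### A — Properties of the couplings

The function h is analytic off $[1,\infty)$ and vanishes at infinity. Cauchy's formula gives

$$a_j=\frac1\pi\int_1^\infty\frac{dx}{x^{j+1}}\operatorname{Im}\sqrt{\frac{i\pi-\ln(x-1)}{x}} .$$

The $a_j$ are therefore positive and decreasing, with $a_0=1$ and $a_1=1/4$. The range $1/j\le x-1\le2/j$ shows that $a_j\ge\text{const}/(j\sqrt{\ln j})$ for $j\ge2$.

By Bernstein's inequality, $|g'|\le24n/r$ on $|\eta|=r$. Outside this circle, the bounds on g and g′ grow at most by the factor $(|\eta|/r)^{2n}$, and $r^{-2n}\le M^{81\epsilon}$. Thus

$$g=O(1),\ \ g'=O(\epsilon M)\quad(|\eta|\le r'),\qquad|g|\le M^{1/8},\ \ |g'|\le M^{9/8}\quad(|\eta|\le1).\tag{A1}$$

We sum by parts in (8), using $\sin\theta\sum_{i=0}^j\sin(2i+1)\theta=\sin^2(j+1)\theta$ and $\sin^2m\theta_c=1/2$. All terms that come from the $a_j$ are nonnegative. Keeping the first and the last, we get

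$$M\omega_c^2\ge\tfrac34\sin^2\theta_c+\tfrac12a_{m-1}-M^{-7/8}\sin\theta_c\ge\tfrac12a_{m-1}-\tfrac13M^{-7/4}>0 .$$

For $|\eta|\le\eta_*$ we have $|\eta|^m\le M^{-10}$. The bracket in (9) therefore equals $h+g/L$ up to a remainder which, with its derivative, is $O(M^{-5})$. Squaring gives (10). It also gives

$$w=\ell+o(1),\qquad(1-\eta)\,w'=1+O(\epsilon)\qquad\text{on }\Omega.\tag{A2}$$

To check the second relation, note that $(1-\eta)h$ and $(1-\eta)h'$ are bounded. By (A1), the only error term that need not be o(1) is $2\eta(1-\eta)hg'/L$. It is O(ε) for $|\eta|\le r'$. On the rest of Ω we have $|1-\eta|=O(\sqrt\delta)$, so there it is o(1).

We need two consequences. In the closed upper half of Ω, the quantity $1/(1-\eta)$ lies in the first quadrant and has modulus at least 1/2. Averaging w′ along a segment gives

$$\operatorname{Re}\left(e^{-i\pi/4}\,\frac{w(\eta')-w(\eta)}{\eta'-\eta}\right)\ge\frac14\tag{A3}$$

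for η and η′ in that half. The conjugate statement holds in the lower half. Next, w increases on [0, 1], and $\ell(\eta_*)-\ell(r')\to\ln2$. Hence

$$\operatorname{Re}\big(w(\eta')-w(\eta)\big)\ge\tfrac12,\qquad\eta_*\le\eta'\le1,\quad|\eta|\le r'.\tag{A4}$$

### B — Analytic continuation

Substitute $y_j=4\eta_j/(1-\eta_j)^2$ in (6) and put $\Delta_{ij}=(\eta_i-\eta_j)(1-\eta_i\eta_j)$. For $0<\eta<r'$, the function $\mathcal G(\eta)=G(w(\eta))$ becomes

$$\begin{aligned}\mathcal G=\frac1\pi\int_{-1}^0d\eta_0\int_{\gamma_1}d\eta_1\int_{\gamma_2}d\eta_2\;&\frac{B(\eta_1)B(\eta_2)}{B(\eta_0)^2}\,(-\eta_0)(1+\eta_0)^3\prod_{j=0}^2(1-\eta_j)\,\frac{\Delta_{12}}{\Delta_{10}^2\Delta_{20}^2}\\&\times\frac{w(\eta)-w(\eta_0)}{\sqrt{\eta_1(w(\eta_1)-w(\eta))}\,\sqrt{\eta_2(w(\eta)-w(\eta_2))}},\end{aligned}\tag{B1}$$

with $\gamma_2=[0,\eta]$ and $\gamma_1=[\eta,\eta_*]\cup[\eta_*,1]$. By (A3) and (A4), the same straight paths define an analytic function on the disc $|\eta|<r'$ slit along $(-r',0]$. So $W=-w\mathcal G'/w'$ is analytic there.

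Let Im η > 0. Cauchy's theorem for the triangle with vertices 0, η and $\eta_*$ replaces $\gamma_2$ by $[0,1]-\gamma_1$. On $\gamma_1\times\gamma_1$, the two square roots are the same function up to a constant factor. The integrand is then antisymmetric in $\eta_1$ and $\eta_2$, so this part vanishes. **We may therefore take $\gamma_2=[0,1]$.**

We may also let $\gamma_1$ be the polygon through η, p, $\eta_*$ and 1, where

$$p=\eta_*\quad\text{if }\operatorname{Re}\eta\ge0,\qquad p=\tfrac12(1+i)\quad\text{if }\operatorname{Re}\eta<0 .$$

With these paths, $\mathcal G$ continues from above across every point of $(-r',0)$. One only has to indent the $\eta_0$ path below that point. By conjugation, $\mathcal G$ also continues from below.

It remains to see that the two continuations of W agree. Work in the chain basis of Sec. II.D, which exists for every $g\in\mathcal K$. The Poisson kernel is a real analytic density on the compact manifold of symmetric unitary matrices. Under $S\mapsto e^{iK}Se^{iK^T}$, with K Hermitian, $S_{11}$ changes to first order by $2i\,e_1^TKSe_1$. This takes every complex value when $|S_{11}|<1$, because $e_1$ and $Se_1$ are then independent.

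Thus $S\mapsto S_{11}$ is a proper analytic submersion over the open unit disc, and $S_{11}$ has a real analytic density there. The density is radial, so it is analytic in $|S_{11}|^2$ near zero. Hence W is analytic at η = 0, with W(0) = 1. Its two continuations agree near zero and therefore along the whole slit. Consequently W is analytic for $|\eta|<r'$, and the jump of $\mathcal G$ across the slit is the constant $\pm2\pi i$.

### C — Explicit calculation of the asymptote

Let $0.9\le|\eta|<r'$ and Im η > 0, and use the deformed paths. For both choices of p we have $|1-p|\le0.6\,|1-\eta|$. On the first leg of $\gamma_1$ write

$$\eta_1=\eta+\tau(p-\eta),\qquad1-\eta_1=(1-\eta)(1-\kappa\tau),\qquad|\kappa-1|\le0.6 ,$$

and put τ = 1 on the remaining legs. Equation (7) gives

$$\left|\frac{B(\eta_1)B(\eta_2)}{B(\eta_0)^2}\right|\le8\,|1-\eta|^Me^{-0.4M(\tau+\eta_2+|\eta_0|)}.\tag{C1}$$

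On these paths we also have, with an absolute constant C,

$$|\eta_1|\ge0.1,\qquad|1-\eta_{1,2}\,\eta_0|\ge\delta,\qquad|\eta_1-\eta|\ge0.4\,\delta\tau,\qquad\tau+|\eta-\eta_0|\le C|\eta_1-\eta_0| .$$

For the last inequality, note that $\operatorname{Im}\eta_1\ge\tau/2$ on the first leg if Re η < 0, and that $|\eta_1-\eta_0|\ge1/2$ in all other cases. Since M is even, (9) shows that $w'=O(M^C)$ on $\Omega\cup[-1,0]$. Thus $|w(\eta)-w(\eta_0)|\le M^C|\eta-\eta_0|$.

Combining these bounds with (A3) and (A4), the integrand of (B1) without the factor in (C1) is at most

$$M^{C}\big(\tau\,\eta_2\,|\eta_0|\,|\eta-\eta_0|\,|\eta-\eta_2|\big)^{-3/4},$$

with a larger C. As $|\eta|\ge0.9$, this bound has integral $O(M^C)$. By (C1), the region outside the box $\tau,\eta_2,|\eta_0|\le M^{-2/3}$ contributes $O(M^Ce^{-0.4M^{1/3}}|1-\eta|^M)$, which is negligible.

Inside the box, the channel factor is

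$$(1-\eta)^Me^{-M(\kappa\tau+\eta_2+2|\eta_0|)}\,(1+o(1)).$$

By (A2), $w(\eta_1)-w(\eta)=\kappa\tau(1+O(\epsilon))$. Up to factors 1 + o(1), we also have

$$w(\eta)-w(\eta_{0,2})\simeq\ell(\eta),\qquad\frac{\Delta_{12}}{\Delta_{10}^2}\simeq\frac1\eta,\qquad\Delta_{20}\simeq\eta_2+|\eta_0| .$$

With $d\eta_1=\kappa(1-\eta)\,d\tau$, two integrals remain. The first is

$$\int_0^\infty\sqrt{\frac\kappa\tau}\,e^{-M\kappa\tau}d\tau=\sqrt{\frac\pi M}.$$

Since Re κ ≥ 0.4, the integral of its modulus has the same order, so the relative error stays O(ε). In the second we put $x=|\eta_0|$ and $\xi=\eta_2/(\eta_2+x)$, and find

$$\int_0^\infty\!\!\int_0^\infty\frac{x\,e^{-M(\eta_2+2x)}}{\sqrt{\eta_2}\,(\eta_2+x)^2}\,dx\,d\eta_2=\sqrt{\frac\pi M}\int_0^1\frac{(1-\xi)\,d\xi}{\sqrt{\xi(2-\xi)}}=\sqrt{\frac\pi M}.$$

Collecting the factors gives

$$\mathcal G(\eta)=\frac{h(\eta)}{M\eta}\,(1-\eta)^L\big(1+O(\epsilon)\big).\tag{C2}$$

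The overall sign from the square roots is fixed by continuity, since $\mathcal G>0$ for positive η. By conjugation, (C2) also holds in the lower half of the annulus. It persists slightly across the slit, where the jump $2\pi i$ is negligible against $(1-\eta)^L$.

Cauchy's estimate on discs of radius 1/(2M) shows that the error term in (C2) has derivative O(εM) on $|\eta|=r$. On this circle, therefore,

$$-\frac{\mathcal G'}{\mathcal G}=\frac L{1-\eta}\big(1+O(\epsilon)\big).$$

Inserting this and (A2) into $W=-w\mathcal G'/w'$ gives (11) on $|\eta|=r$. The maximum principle, applied to $W(1-\eta)^{-L}h^{-3}-1$, extends it to the whole disc.
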